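\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{axiom}{Axiom}[section]
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\grp}{\mathrm{grp}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\Sh}{\mathrm{Shapley}}

\title{A Short Proof of the Layered-Graph Basis Theorem\\ for Network Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note looks for an elementary answer to the following question:
\begin{quote}
\emph{Why is every cascading influence profile on a finite node set a linear combination of breadth-first searches in layered graphs?}
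\end{quote}
A theorem of Chen, Teng, and Zhang says that the nontrivial layered graphs give a basis of the space spanned by these profiles. Their 2018 proof of linear independence uses an inclusion--exclusion sum over as many as $2^{n-1}-1$ entries of a profile, where $n$ is the number of nodes. We prove the same theorem by comparing two entries. In a suitably chosen layered graph, we seed the isolated nodes, once with the first layer and once without it. We also include a direct derivation of their characterization of Bayesian influence-based centralities.
\end{abstract}

\section{Introduction}

A stochastic influence model, such as those of Kempe, Kleinberg, and Tardos~\cite{KKT03}, turns a set of seed nodes into a random sequence of activations. Breadth-first search (BFS) in a directed graph is a deterministic example. Chen, Teng, and Zhang~\cite{CTZ18,CTZ20} discovered that, for the purposes of linear algebra, this example is enough. Even the searches in \emph{layered graphs} span all influence profiles, and the nontrivial ones form a basis. Our concern is the proof of this fact.
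\begin{quote}
\emph{How much of a profile must one inspect to rule out a linear dependence among layered graphs?}
\end{quote}

\subsection{Motivations}

The basis theorem~\cite[Theorem~2.1]{CTZ18} is the main mathematical result of that paper, and its uniqueness theorems for individual, group, and Shapley centralities all depend on it. Since there are as many layered graphs as coordinates, the whole difficulty is linear independence.

The proof in~\cite{CTZ18} starts from a supposed dependence and selects a graph with the most layers and, subject to that, the largest first layer $R_0$. It forms an alternating sum over all nonempty seed sets contained in $R_0$. It then sorts the other graphs by their number of layers and cancels the remaining unwanted terms by inclusion--exclusion. There is also a delicate point: these seeds may lie in later layers of the other graphs (see Section~\ref{sec:compare}).

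\subsection{Our Contributions}

We change both the graph that is selected and the entries that are inspected. Call the union of all layers after the first the \emph{body} of a layered graph.

First, we select a graph with the largest body. Any other graph in the dependence that can activate this body has the same body. So we never have to follow a search whose seeds lie in a later layer.

Second, we break ties by taking the \emph{smallest} first layer, and we add the isolated nodes to the seeds. A single subtraction then isolates the selected graph.

In sum, this note gives (a) a self-contained proof of the full basis theorem that inspects at most two entries and uses no inclusion--exclusion, M\"obius inversion, or auxiliary matrix; (b) an example in which no single entry isolates a graph; and (c) for completeness, a short derivation of the centrality characterizations of~\cite{CTZ18}. The proofs are in Appendix~\ref{app:proofs}.

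\subsection{Related Work}

The closest work is~\cite{CTZ18}, from which we take the model and the theorems. We also keep its outline: count dimensions, then isolate an extremal term of a dependence. Earlier, Chen and Teng~\cite{CT17} found a basis for profiles that record only the seeds and the final active set, and used it to characterize centralities. We know of no proof of the layered-graph theorem outside~\cite{CTZ18} and its journal version~\cite{CTZ20}. Our comparisons and theorem numbers refer to~\cite{CTZ18}; we have not been able to examine the proof printed in~\cite{CTZ20}.

The second step of our proof adapts a classical idea. Choosing a smallest coalition with a nonzero coefficient is the textbook proof that the unanimity games of Shapley~\cite{Shapley53} are independent. Our subtraction corresponds to passing from a game $\tau$ on a player set $U$ to its dual game $S\mapsto\tau(U)-\tau(U\setminus S)$. Together, these ideas show the known fact that the intersection matrix of the nonempty subsets of $U$ is invertible. Chakrabarty and Huang~\cite{CH12} give its inverse, and they use differences of two values to reconstruct coverage functions. What we add is the ordering by bodies, which lets this idea handle all layered graphs at once. None of these results is assumed below.

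\section{Algebraic Characterization of Influence Profiles}

This section sets up the model of~\cite{CTZ18} and states the basis theorem. Throughout, $V$ is a fixed set of $n\ge1$ nodes.

\subsection{Diffusion Model}

A monotonic cascading sequence is a chain
\[
\emptyset\ne S_0\subsetneq S_1\subsetneq\dots\subsetneq S_t=S_{t+1}=\dots=S_{n-1}\subseteq V,
\]
where $S_0$ is the seed set and $S_i$ is the set of nodes active at time $i$. We record it by its increments $\Delta=(\Delta_0,\dots,\Delta_t)$, where $\Delta_0=S_0$ and $\Delta_i=S_i\setminus S_{i-1}$, and we call $\Delta$ a \emph{cascade}. It is \emph{trivial} if $t=0$.

\begin{definition}[Layering]
A \emph{layering} is a tuple $(R_0,\dots,R_t)$ of pairwise disjoint nonempty subsets of $V$, with $t\ge1$. Let $M$ be the number of layerings.
\end{definition}

Thus the nontrivial cascades are exactly the layerings.

\begin{definition}[Influence Instance]
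An \emph{influence instance} $\I$ consists of a directed graph on $V$ and, for each nonempty $S\subseteq V$, a probability distribution on the cascades with $\Delta_0=S$. In a cascade of positive probability, each node of $\Delta_i$ must have an in-neighbor in $\Delta_{i-1}$, for $1\le i\le t$. The \emph{profile} $P_\I\in\R^M$ lists the probabilities of the nontrivial cascades.
\end{definition}

As in~\cite{CTZ18}, trivial cascades get no coordinate, because their probabilities are determined by the others. Each directed graph $G$ on $V$ has a \emph{BFS instance} $\I_G$. In it, with probability one, $\Delta_i$ is the set of nodes at distance $i$ from the seed set. The edgeless graph gives the \emph{null instance}, whose profile is $\mathbf 0$.

\subsection{The Layered-Graph Basis}

\begin{definition}[Layered Graph and Body]
For a layering $Q=(Q_0,\dots,Q_s)$, the \emph{layered graph} $L(Q)$ has node set $V$ and edge set $\bigcup_{i=1}^{s}(Q_{i-1}\times Q_i)$. Its \emph{body} is $B(Q)=Q_1\cup\dots\cup Q_s$. We write $P_Q$ for the profile of its BFS instance.
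\end{definition}

These BFS instances are the \emph{nontrivial layered-graph instances} of~\cite{CTZ18}. Explicitly, $P_Q(\Delta)=1$ if BFS in $L(Q)$ from $\Delta_0$ produces the cascade $\Delta$, and $P_Q(\Delta)=0$ otherwise. We need only two observations about these searches.

\begin{lemma}\label{lem:bfs}
Run BFS in $L(Q)$ from a seed set $S$, where $Q=(Q_0,\dots,Q_s)$.
\begin{enumerate}
\item[(a)] Every node activated after time $0$ lies in $B(Q)$.
\item[(b)] Suppose that $S\cap B(Q)=\emptyset$. Then the cascade is $(S,Q_1,\dots,Q_s)$ if $S$ meets $Q_0$, and it is trivial otherwise.
\end{enumerate}
\end{lemma}

\begin{theorem}[Basis Theorem; Theorem 2.1 of~\cite{CTZ18}]\label{thm:basis}
The profiles $P_Q$, indexed by all layerings $Q$, form a basis of $\R^M$.
\end{theorem}

Here is the idea. Among the graphs in a supposed dependence, take $L(R)$ with the largest body and, subject to that, the smallest first layer. Seed all of its isolated nodes. Then $R_1,\dots,R_t$ are activated in order if $R_0$ is seeded too, and nothing is activated if it is not. Any other graph in the dependence that produces these activations has one of the isolated nodes of $L(R)$ in its own first layer, so it produces them in both experiments. Subtracting one experiment from the other leaves only the coefficient of $R$.

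\subsection{Two Small Examples}\label{sec:compare}

The following examples explain the design of the proof, but are not used in it. Let $V=\{a,b,c\}$, and write sets without braces.

\paragraph{Why two entries.}
The profiles of the layerings $(a,c)$, $(b,c)$, $(ab,c)$ vanish outside the coordinates $(a,c)$, $(b,c)$, $(ab,c)$. On these coordinates they equal
\[
(1,0,1),\qquad(0,1,1),\qquad(1,1,1).
\]
No coordinate is nonzero in exactly one of them. So a single entry cannot always isolate a term of a linear combination.

\paragraph{Why the body.}
Consider a combination supported on $R=(ab,c)$ and $Q=(a,bc)$. The rule in~\cite{CTZ18} selects $R$ and evaluates
\[
P(a,c)+P(b,c)-P(ab,c).
\]
The computation there keeps only the layerings that agree with $R$ after the first layer, so it drops $Q$. But $Q$ contributes $-1$: we have $P_Q(a,c)=P_Q(b,c)=0$, whereas $P_Q(ab,c)=1$ because the seed $b$ lies in the last layer of $Q$. This case is missing from the argument as written in~\cite{CTZ18}. The theorem is unaffected, and the case cannot arise when the selected graph has the largest body.

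\section{Influence-Based Centrality: Individual, Group, and Shapley}

We now recover the characterizations for which the basis theorem was developed.

\subsection{Sphere-of-Influence Centralities}

An \emph{influence-based centrality} $\psi$ assigns to each instance a real vector, indexed by nodes or, for a group centrality, by subsets of $V$. A \emph{graph-theoretical centrality} $\mu$ does the same for directed graphs. We say that $\psi$ \emph{conforms} with $\mu$ if $\psi(\I_G)=\mu(G)$ for every $G$.

For a cascade $\Delta$, let $\vec d(\Delta)$ be the vector of activation times, with $\infty$ for nodes that are never activated. Let $\vec d_G(S)$ be the vector of distances from $S$ in $G$. For the empty seed set, both vectors are taken to be identically $\infty$. Given $f:(\R\cup\{\infty\})^V\to\R$, define
\[
\mu^{\grp}[f]_S(G)=f(\vec d_G(S)),\qquad
\psi^{\grp}[f]_S(\I)=\E\bigl[f(\vec d(\Delta))\bigr],
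\]
where $\Delta$ is the random cascade of $\I$ from $S$. The individual centralities $\mu^{\ind}[f]$ and $\psi^{\ind}[f]$ are the restrictions to singletons. The Shapley centralities $\mu^{\Sh}[f]$ and $\psi^{\Sh}[f]$ are obtained from the group centralities by applying the Shapley value
\[
\phi_v(\tau)=\sum_{S\subseteq V\setminus\{v\}}\frac{|S|!\,(n-|S|-1)!}{n!}\,\bigl(\tau_{S\cup\{v\}}-\tau_S\bigr).
\]

\subsection{Characterization of Bayesian Centralities}

The two axioms come from~\cite{CT17,CTZ18}.

\begin{axiom}[Anonymity]
Relabeling an instance by a permutation of $V$ relabels its centrality vector by the same permutation.
\end{axiom}

\begin{axiom}[Bayesian]
If instances $\I,\I_1,\I_2$ on $V$ satisfy $P_\I=\alpha P_{\I_1}+(1-\alpha)P_{\I_2}$ with $\alpha\in[0,1]$, then $\psi(\I)=\alpha\psi(\I_1)+(1-\alpha)\psi(\I_2)$.
\end{axiom}

The second axiom concerns convex combinations, while a basis expansion may have negative coefficients. In~\cite{CTZ18} this is handled by an affine-extension lemma from~\cite{CT17}. We use the standard device of moving the negative terms to the other side.

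\begin{theorem}[Theorem 3.1 of~\cite{CTZ18}]\label{thm:unique}
Two Bayesian centralities that agree on the null instance and on all nontrivial layered-graph instances are equal.
\end{theorem}

\begin{theorem}[Theorems 3.2, 4.1, and 4.2 of~\cite{CTZ18}]\label{thm:char}
Let $f:(\R\cup\{\infty\})^V\to\R$ and $\star\in\{\ind,\grp,\Sh\}$. Then $\psi^\star[f]$ is the only Bayesian centrality that conforms with $\mu^\star[f]$. If $f$ is invariant under permutations of its arguments, then $\psi^\star[f]$ also satisfies Anonymity.
\end{theorem}

\section{Future Work}

Our proof shows that every profile has a unique expansion in layered graphs, but it gives no formula for the coefficients. It would be useful to have an interpretable formula for standard models such as independent cascade, and to know for which instances of these models all coefficients are nonnegative.

\appendix
\section*{Appendix}
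\section{Proofs}\label{app:proofs}

Each statement is repeated above its proof.

\begin{restated}{Lemma~\ref{lem:bfs}}
Run BFS in $L(Q)$ from a seed set $S$, where $Q=(Q_0,\dots,Q_s)$.
(a) Every node activated after time $0$ lies in $B(Q)$.
(b) Suppose that $S\cap B(Q)=\emptyset$. Then the cascade is $(S,Q_1,\dots,Q_s)$ if $S$ meets $Q_0$, and it is trivial otherwise.
\end{restated}

\begin{proof}
(a) Every edge ends in $B(Q)$.
(b) Each seed is isolated or lies in $Q_0$. If no seed lies in $Q_0$, then no edge leaves $S$. Otherwise $S$ activates exactly $Q_1$, which activates exactly $Q_2$, and so on until $Q_s$, which has no outgoing edges.
\end{proof}

\begin{restated}{Theorem~\ref{thm:basis}}
The profiles $P_Q$, indexed by all layerings $Q$, form a basis of $\R^M$.
\end{restated}

\begin{proof}
There are $M$ layerings, so it suffices to prove independence. Suppose that $\sum_{Q\in\F}\lambda_QP_Q=\mathbf 0$, where $\F$ is a nonempty set of layerings and every $\lambda_Q\ne0$. Choose $R=(R_0,\dots,R_t)\in\F$ with $|B(R)|$ as large as possible and, subject to that, with $|R_0|$ as small as possible. Let $Z=V\setminus(R_0\cup B(R))$, and consider
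\[
x=(Z\cup R_0,\,R_1,\dots,R_t),\qquad y=(Z,\,R_1,\dots,R_t).
\]
If $Z=\emptyset$, read every $P_Q(y)$ as $0$. By Lemma~\ref{lem:bfs}(b), $P_R(x)=1$ and $P_R(y)=0$.

We claim that $P_Q(x)=P_Q(y)$ for every other $Q\in\F$. Both values are $0$ or $1$, so assume that one of them is $1$. Lemma~\ref{lem:bfs}(a) gives $B(R)\subseteq B(Q)$, and hence $B(Q)=B(R)$ by maximality. Both seed sets therefore avoid $B(Q)$, so Lemma~\ref{lem:bfs}(b) forces $Q=(Q_0,R_1,\dots,R_t)$, where $Q_0\subseteq Z\cup R_0$. Now $Q_0\ne R_0$, and $|Q_0|\ge|R_0|$ by minimality, so $Q_0$ meets $Z$. Thus both seed sets meet $Q_0$, and Lemma~\ref{lem:bfs}(b) gives $P_Q(x)=P_Q(y)=1$. This proves the claim.

Consequently
\[
0=\sum_{Q\in\F}\lambda_Q\bigl(P_Q(x)-P_Q(y)\bigr)=\lambda_R,
\]
a contradiction.
\end{proof}

\begin{restated}{Theorem~\ref{thm:unique}}
Two Bayesian centralities that agree on the null instance and on all nontrivial layered-graph instances are equal.
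\end{restated}

\begin{proof}
Their difference $h$ is Bayesian. Taking $\alpha=1$ shows that $h$ depends only on the profile. The profiles form a convex set, since the complete directed graph permits every cascade. Iterating the axiom shows that $h$ preserves all finite convex combinations. By assumption, $h(\mathbf 0)=0$ and $h(P_Q)=0$ for every layering $Q$.

Given a profile $P$, write $P=\sum_Q\lambda_QP_Q$ by Theorem~\ref{thm:basis}, and put $N=1+\sum_Q|\lambda_Q|$. Then
\[
\frac1N\,P+\sum_{\lambda_Q<0}\frac{|\lambda_Q|}{N}\,P_Q=\sum_{\lambda_Q>0}\frac{\lambda_Q}{N}\,P_Q.
\]
On each side the weights are nonnegative and sum to at most $1$. Giving the remaining weight to $\mathbf 0$ makes each side a convex combination of profiles. Applying $h$ yields $h(P)/N=0$.
\end{proof}

\begin{restated}{Theorem~\ref{thm:char}}
Let $f:(\R\cup\{\infty\})^V\to\R$ and $\star\in\{\ind,\grp,\Sh\}$. Then $\psi^\star[f]$ is the only Bayesian centrality that conforms with $\mu^\star[f]$. If $f$ is invariant under permutations of its arguments, then $\psi^\star[f]$ also satisfies Anonymity.
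\end{restated}

\begin{proof}
Mixing two profiles mixes their cascade distributions for each seed set, so $\psi^{\grp}[f]$, being an expectation, is Bayesian. It conforms with $\mu^{\grp}[f]$ because BFS activation times are graph distances. Relabeling the nodes permutes the entries of $\vec d(\Delta)$, so Anonymity holds when $f$ is permutation-invariant.

Restriction to singletons and the Shapley value are linear maps that commute with relabeling. Hence these properties pass to $\psi^{\ind}[f]$ and $\psi^{\Sh}[f]$.

Finally, conformity prescribes a centrality on every BFS instance, including the null instance and the layered-graph instances. Uniqueness follows from Theorem~\ref{thm:unique}.
\end{proof}

\end{document}
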